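\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem,cite}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Rn}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bu}{\mathbf{u}}
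\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\xc}{\check{\bx}}
\newcommand{\xh}{\hat{\bx}}
\DeclareMathOperator{\dist}{dist}
\allowdisplaybreaks

\begin{document}
\title{Decentralized Stochastic Constrained Optimization via Separation:
Tight Bounds on the Number of Cuts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Prox-linear methods avoid projections by linearizing all constraints at every
iteration. We determine the cost of smooth non-convex optimization when a query
reveals only a violated constraint, or the most violated ones. On a well-rounded
convex body, the dimension-free number of such queries needed to reach
Frank--Wolfe gap $\epsilon$ is $\Theta(\epsilon^{-4})$ for general objectives and
$\Theta(\epsilon^{-3})$ for concave objectives, against $\Theta(\epsilon^{-2})$ for
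convex ones. In both non-convex cases it is therefore optimal to solve every
Frank--Wolfe subproblem from scratch and discard its cuts, although the cuts remain
valid. The lower bounds hold on polytopes, for an objective known in closed form,
and for all randomized algorithms. They are tight in the Lipschitz constant, the
smoothness constant, the radius, and the aspect ratio, and they apply to the number
of rounds when many agents query in parallel. A decentralized momentum method
attains the $\epsilon^{-4}$ bound with $\cO(\epsilon^{-3})$ stochastic gradients.
Its leading sampling cost is divided among the agents, whereas the number of rounds
of constraint queries cannot be reduced by adding agents.
\end{abstract}

\section{Introduction}
Suppose that $n$ agents on a connected undirected graph wish to solve
\begin{align}\label{Prob}
 \min_{\bx\in\Rn^d}~& f(\bx):=\frac1n\sum_{i=1}^n f_i(\bx) \tag{$\mathcal P$}\\
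 \text{s.t. }~& g(\bx):=\max_{1\le k\le m}g_k(\bx)\le0,\nonumber
\end{align}
where $f_i(\bx)=\EE[f_i(\bx,\xi_i)]$ is smooth and possibly non-convex, and each
$g_k$ is convex. Denote the feasible set by $\cX$. We are interested in problems
whose constraints are too numerous to list. The usual access model is then a
\emph{separation oracle}~\cite{gls}, which either confirms that a point is feasible
or returns a \emph{cut}, that is, a hyperplane separating the point from $\cX$. The
linearization of any violated constraint provides a cut.

Our starting point is the work of Sharma, Idrees, Arora, and
Rajawat~\cite{source}, who ask whether first-order information about the constraints
is enough to solve \eqref{Prob} at the unconstrained rate. For their prox-linear
method D-SMPL they report $\cO(\epsilon^{-3})$ iterations, which is the optimal
sample complexity without constraints~\cite{arjevani}. (Our $\epsilon$ bounds a norm
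and theirs a squared norm, so they write $\epsilon^{-3/2}$.) Each iteration
linearizes all $m$ constraints and solves a quadratic program. This raises the
question of whether one cut per iteration would do.

There is a good reason to expect so. A cut of a convex set stays valid at all later
iterates, so the work of learning $\cX$ can be shared across iterations. For convex
objectives this sharing is complete: $\cO(\epsilon^{-2})$ cuts solve the whole
problem, and that many are already needed to minimize one linear
function~\cite{ny,dadush}. Related savings underlie projection-free online
methods~\cite{mhammedi,garber}. For non-convex objectives, the Frank--Wolfe method
makes $\cO(\epsilon^{-2})$ linear minimizations~\cite{lacoste,spiderfw}, or
$\cO(\epsilon^{-1})$ if $f$ is concave~\cite{cccp}. Solving them separately costs
$\cO(\epsilon^{-4})$ and $\cO(\epsilon^{-3})$ cuts, respectively. We prove that no
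algorithm does better.

\begin{table*}[t]
\centering\small
\caption{Cost of reaching accuracy $\epsilon$, with all other parameters fixed. The
last three rows refer to the Frank--Wolfe gap. The last row also holds for the two
KKT conditions of Sec.~\ref{sec:opt}.}\label{tab}
\begin{tabular}{|c|c|c|c|}\hline
\textbf{Objective}&\textbf{One constraint query returns}&\textbf{Queries}&\textbf{Reference}\\\hline
general&all $m$ linearizations&$\cO(\epsilon^{-3})$&D-SMPL \cite{source}, stochastic gradients\\\hline
general&all $m$ linearizations&$\tilde\cO(\epsilon^{-5/2})$&\cite{lmx}, exact gradients\\\hline
general&a linear minimizer over $\cX$&$\cO(\epsilon^{-2})$&\cite{lacoste,spiderfw}\\\hline
convex&one cut&$\Theta(\epsilon^{-2})$&classical exponent \cite{ny}; see Prop.~\ref{prop:convex}\\\hline
concave&one cut&$\Theta(\epsilon^{-3})$&\textbf{this work}\\\hline
general&one cut&$\Theta(\epsilon^{-4})$&\textbf{this work}\\\hline
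\end{tabular}
\end{table*}

The closest earlier result is due to Li and Pan~\cite{lipan}. They determine the
oracle complexity of making the Moreau gradient of a weakly convex function small, a
task that the subgradient method solves in $\cO(\epsilon^{-4})$ steps~\cite{dd}.
Such a problem can be written as \eqref{Prob} over an epigraph, so the exponent four
is to be expected for Moreau-type criteria. However, a Frank--Wolfe gap or KKT error
of $\epsilon$ certifies only a Moreau gradient of order $\sqrt\epsilon$. With the
problem constants fixed, that reduction gives only $\epsilon^{-2}$ for these two
criteria. Kornowski~\cite{kornowski} proves tight bounds for Goldstein stationarity
of non-smooth functions. The $\epsilon^{-4}$ Frank--Wolfe lower bound
in~\cite{buzaglo} and the single-projection upper bound in~\cite{deng} count noisy
objective gradients, whereas our hard objective is known exactly. Lower bounds for
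affine constraints~\cite{llx} and for minimax problems~\cite{pzl} concern oracles
that evaluate the whole constraint map at once.

Our contributions, summarized in Table~\ref{tab}, are as follows. Let $G$ and $L$ be
the Lipschitz and smoothness constants of $f$, and let $R$ and $R/\kappa$ be outer
and inner radii of $\cX$, with $LR\le G$.
\begin{itemize}[leftmargin=*]
\item The main result, Theorem~\ref{thm:lower}, shows that every randomized
algorithm needs
\begin{equation}\label{rate}
 \Omega\Big(\Big(\frac{\kappa G}{\epsilon}\Big)^2
 \Big(\frac{LR}{\epsilon}\Big)^{\nu}\Big)
\end{equation}
rounds of constraint queries, where $\nu=0,1,2$ for convex, concave, and general
objectives. To our knowledge, the cases $\nu=1,2$ are new.
\item The proof gives a way to delay what a convex constraint reveals. Each
informative constraint is covered by $\Theta(\kappa^2G^2/\epsilon^2)$ decoys, which
have to be removed one at a time and which create no approximately stationary points.
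\item We give matching upper bounds, with no logarithmic factors. For general
objectives, one decentralized algorithm attains \eqref{rate} together with the
sample rate of~\cite{source}. It allows non-smooth and privately held constraints,
and its iterates are feasible. The upper bounds combine known techniques and are
included to establish tightness.
\end{itemize}

\subsection{Notations and Organization}
Vectors and matrices are set in bold. We write $\norm{\cdot}$ for the Euclidean
norm, $B(\bx,r)$ for a closed ball, $[a]_+=\max\{a,0\}$, and $N_\cX$ for the normal
cone of $\cX$. A function is \emph{polyhedral} if it is a maximum of finitely many
affine functions.

Section~\ref{sec:example} gives an example of the access model.
Section~\ref{sec:alg} presents the algorithm, the assumptions, and the optimality
criteria. Sections~\ref{sec:upper} and~\ref{sec:lower} prove the upper and lower
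bounds, and Section~\ref{sec:conclusion} concludes.

\section{Motivating Example}\label{sec:example}
In the navigation problem of~\cite{source}, users who subscribe to different ocean
forecasts plan a trajectory $\bx(0),\bx(1),\dots$ of low expected energy. Suppose
that the plan must also be executable under every current that any agency regards as
possible. If $\mathcal C_{i,\tau}$ is the set of such currents for agency $i$ at
time $\tau$, the speed limit becomes
\[
 \norm{\bx(\tau+1)-\bx(\tau)-\boldsymbol\vartheta\Delta t}\le v^{\max}\Delta t
 \quad\text{for all }\boldsymbol\vartheta\in\mathcal C_{i,\tau}.
\]
These constraints are convex, but linearizing all of them would require each agency
to release its whole ensemble. An agency may instead check a proposed plan and report
one scenario in which it fails. This is a separation oracle. The energy is
non-convex, and we ask how many such checks a problem of this type can require.

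\section{Algorithm Development}\label{sec:alg}
\subsection{Challenge}
Fix all parameters except $\epsilon$. A step along a direction of slope $\epsilon$
can be trusted for a distance of order $\epsilon$, so it gains about $\epsilon^2$. An
approximate KKT point, on the other hand, may violate the constraints by about
$\epsilon$. It is tempting to solve each subproblem only to this coarser accuracy and
let the cuts accumulate. But repairing a violation of size $\epsilon$ can undo the
gain of $1/\epsilon$ steps. The method below therefore finds an exactly feasible
direction at every iteration and keeps no cuts. Section~\ref{sec:lower} shows that,
in the worst case, this loses only a constant factor.

\subsection{Updates via Separation}
All agents hold the same iterate $\bx^t$. Agent $i$ maintains the recursive momentum
estimate of~\cite{storm},
\begin{equation}\label{zupdate}
 \bz_i^{t+1}=\hat\nabla f_i(\bx^{t+1})
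 +(1-\beta)\big(\bz_i^t-\hat\nabla f_i(\bx^t)\big),
\end{equation}
where both evaluations of $\hat\nabla f_i$ average the same $b$ fresh samples. The
network average of these estimates defines a linear objective, which is minimized
over $\cX\cap B(\bx^t,\rho)$ by Polyak's switching scheme~\cite{polyak}. A damped step
then follows, as in variance-reduced Frank--Wolfe methods~\cite{spiderfw}. We call
the result \emph{Decentralized Stochastic Momentum with Separation} (D-SMS). It is
listed as Algorithm~\ref{alg}, with the convention
$\mathbf 0/\norm{\mathbf 0}=\mathbf 0$.

\begin{algorithm}[t]
\caption{D-SMS at node $i$}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Require} $\bx^1\in\cX$ and $\rho,\alpha,\beta,\eta,b_0,b,J,T$
\State Let $\bz_i^1$ be the mean of $b_0$ sampled gradients at $\bx^1$
\For{$t=1$ \textbf{to} $T$}
\State Let $\by^t$ be the projection of $\frac1n\sum_l\bz_l^t$ onto $B(\mathbf 0,G)$
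\State $\bq^1\gets\bx^t$
\For{$j=1$ \textbf{to} $J$}
\If{$\norm{\bq^j-\bx^t}>\rho$} $\ba\gets\bq^j-\bx^t$
\ElsIf{$\bq^j\notin\cX$} $\ba\gets$ the returned normal
\Else\ mark $\bq^j$ and set $\ba\gets\by^t$
\EndIf
\State $\bq^{j+1}\gets\bq^j-\eta\,\ba/\norm{\ba}$
\EndFor
\State Let $\xc^t$ minimize $\ip{\by^t}{\cdot}$ over the marked points
\State $\bx^{t+1}\gets\bx^t+\alpha(\xc^t-\bx^t)$; update $\bz_i^{t+1}$ by \eqref{zupdate}
\EndFor
\State \textbf{Output} $\bx^\tau$, with $\tau$ uniform on $\{1,\dots,T\}$
\end{algorithmic}
\end{algorithm}

The average is computed exactly on a breadth-first spanning tree, in a number of
communication rounds at most twice the graph diameter. If the agents share a
deterministic oracle, the inner loop needs no communication. If
$\cX=\bigcap_i\cX_i$ and only agent $i$ can separate $\cX_i$, each query takes one
more pass over the tree, which forwards the cut of the lowest-numbered objecting
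agent.

\subsection{Assumptions}
\begin{assumption}\label{a:set}
The set $\cX$ is closed and convex, and
$B(\bc,R/\kappa)\subseteq\cX\subseteq B(\mathbf 0,R)$ for a known point $\bc$. At a
query $\bq$, the oracle either reports that $\bq\in\cX$ or, if $\bq\notin\cX$,
returns $\ba\ne\mathbf 0$ with $\ip{\ba}{\bq-\bx}\ge0$ for all $\bx\in\cX$.
\end{assumption}
The aspect ratio $\kappa$ plays the role of the inverse strong Slater constant
in~\cite{source}. We omit the convex regularizer of~\cite{source}. Lower bounds
without it also apply when it is allowed.

\begin{assumption}\label{a:f}
Samples are independent across agents and draws, and sampled gradients are unbiased.
For $\bx,\bx'\in B(\mathbf 0,R)$ we have $\norm{\nabla f(\bx)}\le G$ and
\begin{align*}
 \EE\norm{\nabla f_i(\bx,\xi_i)-\nabla f_i(\bx)}^2&\le\sigma_i^2,\\
 \EE\norm{\nabla f_i(\bx,\xi_i)-\nabla f_i(\bx',\xi_i)}^2&\le L^2\norm{\bx-\bx'}^2.
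\end{align*}
We set $\bar\sigma^2=\frac1n\sum_i\sigma_i^2$.
\end{assumption}

\begin{assumption}\label{a:init}
The initial point is feasible, and $f(\bx^1)-\min_\cX f\le\Delta$ for some
$\Delta>0$.
\end{assumption}

\subsection{Approximate optimality}\label{sec:opt}
For $\bx\in\cX$ and $0<\rho\le2R$, we use the criticality measure~\cite{cgt}
\begin{equation}\label{chi}
 \chi_\rho(\bx)=\frac1\rho\max_{\bq\in\cX\cap B(\bx,\rho)}
 \ip{\nabla f(\bx)}{\bx-\bq}.
\end{equation}
It is non-increasing in $\rho$ because $\cX$ is convex, and $2R\chi_{2R}$ is the
Frank--Wolfe gap. Our lower bounds concern the following permissive criterion.

\begin{definition}
A point $\bx$, feasible or not, is \emph{weakly $\epsilon$-KKT} if some $\xh\in\cX$
satisfies $\norm{\xh-\bx}\le\epsilon/L$ and $\chi_{2R}(\xh)\le\epsilon$.
\end{definition}

This criterion is implied by $\chi_\rho(\bx)\le\epsilon$ for any $\rho$, and by each
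of the following two conditions.

\emph{Proximity to an approximate KKT point.} This asks for $\xh\in\cX$ with
\begin{equation}\label{near}
 L\norm{\xh-\bx}\le\epsilon,\quad
 \dist\big(\mathbf 0,\nabla f(\xh)+N_\cX(\xh)\big)\le\epsilon .
\end{equation}
It is the criterion of~\cite{source}, except that we use the gradient of $f$, since
the local residuals need not vanish at a solution. The second inequality gives
$\chi_{2R}(\xh)\le\epsilon$.

Moreover, $\chi_{\epsilon/L}(\bx)\le\epsilon$ implies \eqref{near} with $2\epsilon$
in place of $\epsilon$. To see this, let $\xh$ be the projection of
$\bx-\nabla f(\bx)/L$ onto $\cX$. Then
$\ip{\nabla f(\bx)}{\bx-\xh}\ge L\norm{\bx-\xh}^2$, so $L\norm{\bx-\xh}>\epsilon$
would force $\chi_{\epsilon/L}(\bx)>\epsilon$. The residual at $\xh$ is at most
$2L\norm{\bx-\xh}$.

\emph{The ordinary KKT conditions}~\cite{lmx}. Let $LR\le G$, and suppose that
$\bx\in B(\mathbf 0,R)$ and $\lambda_k\ge0$ satisfy
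\begin{gather*}
 \norm{\nabla f(\bx)+\textstyle\sum_k\lambda_k\nabla g_k(\bx)}\le\epsilon/3,\\
 \textstyle\sum_k\lambda_k|g_k(\bx)|\le R\epsilon/3,\qquad
 \dist(\bx,\cX)\le R\epsilon/(3G).
\end{gather*}
Convexity of the $g_k$ gives $\ip{\nabla f(\bx)}{\bx-\bq}\le R\epsilon$ for all
$\bq\in\cX$. Projecting $\bx$ onto $\cX$ moves it by at most $\epsilon/L$ and adds at
most $(G+2LR)R\epsilon/(3G)\le R\epsilon$ to this bound. Hence $\bx$ is weakly
$\epsilon$-KKT.

\section{Analysis of D-SMS (Algorithm~\ref{alg})}\label{sec:upper}
Throughout this section, $0<\epsilon\le G$ and
\[
 \eta=\frac{\epsilon\rho}{16\kappa G},\quad
 J=\Big\lfloor\frac{\rho^2}{\eta^2}\Big\rfloor+1,\quad
 b_0=\Big\lfloor\frac{64\bar\sigma^2}{n\epsilon^2}\Big\rfloor+1.
\]
Thus $J=\cO(\kappa^2G^2/\epsilon^2)$ for every $\rho$. We first bound the error of
the inner loop.

\begin{lemma}\label{lem:inner}
Let $\bx^t\in\cX$ and $\cY=\cX\cap B(\bx^t,\rho)$. Under Assumption~\ref{a:set},
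$\xc^t\in\cY$ and
$\ip{\by^t}{\xc^t}\le\min_\cY\ip{\by^t}{\cdot}+\epsilon\rho/4$.
\end{lemma}
\begin{IEEEproof}
The point $\bq^1$ is marked, and all marked points lie in $\cY$. Shrinking
$B(\bc,R/\kappa)$ towards $\bx^t$ by the factor $\rho/(2R)$ gives a ball in $\cY$ of
radius $\rho/(2\kappa)$. Shrink this ball by the factor $\epsilon/(8G)$ towards a
minimizer of $\ip{\by^t}{\cdot}$ on $\cY$. The result is a ball
$B(\bq^\circ,\eta)\subseteq\cY$ whose points all satisfy the claimed bound.

Suppose that no marked point satisfies it. In each of the three branches we then have
$\ba\neq\mathbf 0$ and $\ip{\ba}{\bq^j-\bq}\ge0$ for all $\bq\in B(\bq^\circ,\eta)$.
Thus $\ip{\ba}{\bq^j-\bq^\circ}\ge\eta\norm{\ba}$, and
\[
 \norm{\bq^{j+1}-\bq^\circ}^2\le\norm{\bq^j-\bq^\circ}^2-\eta^2 .
\]
This is impossible, since $\norm{\bq^1-\bq^\circ}^2\le\rho^2<J\eta^2$.
\end{IEEEproof}

\begin{theorem}\label{thm:upper}
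Let Assumptions~\ref{a:set}--\ref{a:init} hold.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item Let $\epsilon/(2L)\le\rho\le2R$, $\alpha=\epsilon/(2L\rho)$,
$\beta=\min\{1,\epsilon/(2\bar\sigma)\}$, $b=\lceil64/(n\beta)\rceil$, and
$T=\lceil8L\Delta/\epsilon^2\rceil$. Then $\EE\chi_\rho(\bx^\tau)\le\epsilon$. The
method makes at most $JT$ constraint queries, and each agent draws
\[
 \cO\Big(\frac{\bar\sigma L\Delta}{n\epsilon^3}+\frac{\bar\sigma^2}{n\epsilon^2}
 +\frac{L\Delta}{\epsilon^2}+1\Big)
\]
samples.
\item If $f$ is concave, let $\rho=2R$, $\alpha=\beta=1$, $b=b_0$, and
$T=\lceil\Delta/(R\epsilon)\rceil$. Then $\EE\chi_{2R}(\bx^\tau)\le\epsilon$, again
with at most $JT$ constraint queries.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
The iterates are feasible by Lemma~\ref{lem:inner}, since $\alpha\le1$. Let
$\be^t=\frac1n\sum_i\bz_i^t-\nabla f(\bx^t)$. By \eqref{zupdate},
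$\be^{t+1}-(1-\beta)\be^t$ has conditional mean zero and conditional second moment at
most $(\beta\bar\sigma+L\alpha\rho)^2/(nb)$. In case (a) this is at most
$\beta\epsilon^2/64$. As $\EE\norm{\be^1}^2\le\epsilon^2/64$, induction gives
$\EE\norm{\be^t}^2\le\epsilon^2/64$ for all $t$. In case (b), the same bound holds
because every estimate uses a fresh batch of size $b_0$.

Projection is non-expansive, so $\norm{\by^t-\nabla f(\bx^t)}\le\norm{\be^t}$.
Lemma~\ref{lem:inner} then gives
\[
 \ip{\nabla f(\bx^t)}{\xc^t-\bx^t}
 \le-\rho\big(\chi_\rho(\bx^t)-2\norm{\be^t}-\epsilon/4\big).
\]
The error of the linear model of $f$ at $\bx^{t+1}$ is at most
$L\alpha^2\rho^2/2=\alpha\rho\epsilon/4$ in case (a), and at most zero in case (b).
Hence
\[
 \EE f(\bx^{t+1})\le\EE f(\bx^t)
 -\alpha\rho\big(\EE\chi_\rho(\bx^t)-\epsilon'\big),
\]
with $\epsilon'=3\epsilon/4$ and $\epsilon'=\epsilon/2$, respectively. Summing over
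$t$ gives $\EE\chi_\rho(\bx^\tau)\le\Delta/(\alpha\rho T)+\epsilon'\le\epsilon$. Each
agent draws $b_0+bT$ samples.
\end{IEEEproof}

When only constraint queries are counted, we may assume that
$\Delta\le4LR^2+R\epsilon/2$. Indeed, run the inner loop once from $\bc$, with
$\rho=2R$ and the vector $\nabla f(\bc)$, and start from its result. The bound follows
because $f$ differs from its linearization at $\bc$ by at most $2LR^2$ on $\cX$. For
$\epsilon\le LR\le G$, Theorem~\ref{thm:upper} therefore matches \eqref{rate} with
$\nu=2$ and $\nu=1$. For convex objectives it pays to keep the cuts, as the next
result shows. Its proof is in the Appendix.

\begin{proposition}\label{prop:convex}
Let Assumptions~\ref{a:set}--\ref{a:f} hold with $\epsilon\le LR\le G$, and let $f$ be
convex and known. Then $\cO(\kappa^2G^2/\epsilon^2)$ constraint queries suffice to
find $\bx\in\cX$ with $\chi_{2R}(\bx)\le\epsilon$.
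\end{proposition}

\section{Analysis of Arbitrary Algorithms}\label{sec:lower}
We now give the algorithm more power. It knows $f$, the ball $B(\bc,R/\kappa)$, and a
feasible initial point. Computation, randomness, and communication are free. In each
\emph{round}, each of the $n$ agents queries an arbitrary point and receives the value
and the entire subdifferential of $g$ there. This describes all the most violated
constraints, and it implements the oracle of Assumption~\ref{a:set}. At the end, each
agent outputs a point.

The hard instance has three parts. A \emph{ladder} is a problem with $T$ stages that
has a large Frank--Wolfe gap until its last stage is reached. A \emph{tube} penalty
places each stage along a hidden direction, while the objective treats all directions
alike and can be made public. Finally, $N$ \emph{decoys} cover each constraint that
would reveal the next direction. The decoys can be slackened within the radius of
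$\cX$, so they preserve the gap, but the oracle shows them one at a time.

Ordering random linear pieces by small offsets is due to
Nemirovski~\cite{nemirovski}. Our treatment of randomized algorithms
follows~\cite{ws,carmon}, the tube is in the spirit of the wall function
of~\cite{bubeck}, and inner chains are used to slow an outer chain in, e.g.,
\cite{pzl}. The particular difficulty here is that, for $\nu=2$, a stage lowers the
objective by only about $\epsilon^2$, while the gap has to stay above $\epsilon$.

\subsection{Ladders}
Fix integers $T,D\ge1$ and $q\in\{1,2\}$, and put $R_0=200\sqrt T$. Write
$\bp=(\bp_0,\dots,\bp_T)$ with $\bp_i\in\Rn^q$. Given unit vectors
$\bv_0,\dots,\bv_T\in\Rn^D$, let $\bV:\Rn^{q(T+1)}\to\Rn^{q(T+1)D}$ be the isometry
that replaces each entry of $\bp_i$ by that entry times $\bv_i$.

\begin{definition}
A \emph{ladder} of length $T$ and gain $\gamma\in(0,R_0]$ consists of a polyhedron
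$\cQ\subseteq\Rn_+^{q(T+1)}$, a function $f_0$ on $\Rn^{q(T+1)D}$, and polyhedral
functions $H_0,\dots,H_T$ and $C_1,\dots,C_T$ of $\bp$, with the following
properties. Here $H=\max_iH_i$.
\begin{enumerate}[label=(L\arabic*),leftmargin=*]
\item\label{L1} $\cQ$ contains $\bp^1=(1,0,\dots,0)$. For each $i\ge1$, it is closed
under setting $\bp_i,\dots,\bp_T$ to zero.
\item\label{L2} $\nabla f_0$ is $256$-Lipschitz and vanishes at the origin. The
function $F(\bp)=f_0(\bV\bp)$ does not depend on the $\bv_i$.
\item\label{L3} $H_i$ depends only on $\bp_0,\dots,\bp_i$, and $C_i$ only on
$\bp_0,\dots,\bp_{i-1}$. Each is $R_0$-Lipschitz and has absolute value at most
$R_0^2$ at the origin.
\item\label{L4} If $i\ge1$ and all entries of $\bp_i,\dots,\bp_T$ lie in
$[-\frac1{16},\frac1{16}]$, then at $\bp$
\begin{align*}
 H_i&\le\max\{H_{i-1},\,C_i-2\},\\
 \max\{H_l,C_l\}&\le H_i\quad\text{for all }l>i .
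\end{align*}
\item\label{L5} For each $\bp\in\cQ$ with $\bp_T=\mathbf 0$, there is $\bp'\in\cQ$
with $\norm{\bp'}\le R_0/4$ such that
\begin{gather}
 \ip{\nabla F(\bp)}{\bp-\bp'}+H(\bp)-H(\bp')\ge\gamma,\label{gain}\\
 \textstyle\sum_{i=1}^T[C_i(\bp')-H(\bp')]_+^2\le(200\gamma)^2.\label{lift}
\end{gather}
\end{enumerate}
\end{definition}

We think of $C_i$ as a cover for $H_i$ that carries no information about stage $i$.
In the first ladder, the objective is the sum of a convex and a concave function. It
has two variables per stage. The objective pushes $r_i$ upwards with a force that does
not fade as $r_i$ grows, and a hinge passes this force to $s_{i+1}$. Moving $s_{i+1}$
by a constant is enough to start the next stage, but the linear model predicts a gain
along the whole radius.

\begin{lemma}\label{lem:general}
For every $T$ there is a ladder of gain $\gamma=\sqrt T/5$ with $q=2$ and
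\begin{equation}\label{f0}
 f_0=\sum_{i=0}^T\Big(\tfrac14\norm{\bs_i}^2-\sqrt{1+\norm{\bs_i+\br_i}^2}\Big),
\end{equation}
where $\bs_i,\br_i\in\Rn^D$ are the two blocks of stage $i$.
\end{lemma}
\begin{IEEEproof}
Write $\bp_i=(s_i,r_i)$, and define
\begin{align*}
 \cQ&=\{\bp\ge\mathbf 0:\ s_0=1,\ r_T=0\},\\
 H_i&=\textstyle2\sum_{l=1}^i[r_{l-1}-s_l-2]_+,\\
 C_i&=H_{i-1}+2r_{i-1}-1 .
\end{align*}
Then $H_0=0$ and $H=H_T$. With $\phi(a)=\sqrt{1+a^2}$, we have
$F=\sum_i(s_i^2/4-\phi(s_i+r_i))$. The Hessian of $f_0$ lies between $-2\mathbf I$ and
$\frac12\mathbf I$, and $H_i,C_i$ are $2\sqrt{2T}$-Lipschitz. Properties
\ref{L1}--\ref{L3} follow.

Under the hypothesis of \ref{L4}, every hinge with index above $i$ vanishes. So
$H_l=H_i$ and $C_l\le H_i$ for $l>i$. Also $2(r_{i-1}-s_i-2)\le2r_{i-1}-3$, which
gives the first inequality of \ref{L4}.

For \ref{L5}, first truncate $\bp$ to $\bar\bp\in\cQ$, with $\bar s_l=\min\{s_l,6\}$
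and $\bar r_l=\min\{r_l,8\}$. If $r_{l-1}>8$, then $\bar r_{l-1}-\bar s_l-2\ge0$.
Treating this case and the case $r_{l-1}\le8$ separately in each hinge, we get
\[
 H(\bp)-H(\bar\bp)\ge\textstyle2\sum_l(r_l-\bar r_l)-2\sum_l(s_l-\bar s_l).
\]
We have $\partial F/\partial r_l\ge-1$ everywhere, and
$\partial F/\partial s_l\ge s_l/2-1\ge2$ whenever $s_l>6$. Therefore
\begin{equation}\label{trunc}
 \ip{\nabla F(\bp)}{\bp-\bar\bp}+H(\bp)-H(\bar\bp)\ge0 .
\end{equation}

Let $k$ be the first index with $s_k<1$. Since $s_0=1$ and $s_T=0$, we have
$1\le k\le T$. Obtain $\bp'\in\cQ$ from $\bar\bp$ by adding $\sqrt T$ to both
$\bar r_{k-1}$ and $\bar s_k$. These entries occur in $H$ only through their
difference, so $H(\bp')=H(\bar\bp)$. At $\bp$, where $s_{k-1}\ge1$ and all entries are
nonnegative,
\[
 -\frac{\partial F}{\partial r_{k-1}}-\frac{\partial F}{\partial s_k}
 \ge\phi'(1)-\frac{s_k}2\ge\frac1{\sqrt2}-\frac12>\frac15 .
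\]
Together with \eqref{trunc}, this proves \eqref{gain}.

Finally, $\norm{\bp'}\le10\sqrt{T+1}+\sqrt{2T}\le16\sqrt T$. Since
$C_i-H\le C_i-H_i\le2s_i+3$ at every point, the left side of \eqref{lift} is at most
$(35\sqrt T)^2\le(200\gamma)^2$.
\end{IEEEproof}

\begin{lemma}\label{lem:concave}
For every $T$ there is a ladder of gain $\gamma=2$ with $q=1$ and
$f_0=-128\norm{\cdot}^2$. For $T=1$ there is also one with $f_0=0$.
\end{lemma}
\begin{IEEEproof}
Write $\bp_i=s_i$ and $A_i=16\sum_{l<i}(2s_l-1)$. Define
\begin{gather*}
 \cQ=\{1=s_0\ge s_1\ge\dots\ge s_T\ge0\},\\
 H_i=A_i-16s_i,\qquad C_i=A_i+3 .
\end{gather*}
Properties \ref{L1}--\ref{L3} are immediate. Under the hypothesis of \ref{L4}, we have
$|H_i-A_i|\le1$ and $A_l\le A_i-14$ for $l>i$. Both inequalities of \ref{L4} follow.

For \ref{L5}, let $k$ be the first index with $s_k<1/8$, so that $1\le k\le T$. Define
$\bp'\in\cQ$ by $s_l'=1$ for $l<k$, $s_k'=1/4$, and $s_l'=s_l$ for $l>k$. Then
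$\norm{\bp'}\le\sqrt{T+1}$. At $\bp'$ we have $A_k=16k$, and $A_l\le16k-8$ for
$l\ne k$. Hence $H(\bp')=16k-4$. The only cover that exceeds this value is
$C_k(\bp')=16k+3$, which proves \eqref{lift}.

Put $\Sigma=\sum_{l<k}(1-s_l)$. Then
\begin{align*}
 H(\bp)&\ge H_k(\bp)\ge16k-32\Sigma-2,\\
 \ip{\nabla F(\bp)}{\bp-\bp'}&=256\textstyle\sum_ls_l(s_l'-s_l)\ge32\Sigma .
\end{align*}
Adding these inequalities gives \eqref{gain}. If $T=1$, then $\Sigma=0$ and the
argument also works with $F=0$.
\end{IEEEproof}

\subsection{From a Ladder to a Polytope}
Fix a ladder, an aspect ratio $\kappa\ge32$, and a number $\Gamma\ge10^5R_0$. Set
\begin{gather*}
 \Lambda=\frac{\kappa\Gamma}{16},\quad
 N=\Big\lfloor\Big(\frac{\Lambda R_0}{800\gamma}\Big)^2\Big\rfloor\ge1,\quad
 \Gamma_0=2000R_0,\\
 \delta=\frac{\gamma}{10\Gamma_0},\quad \theta=\frac{\delta}{R_0^2},\quad
 \omega=\min\Big\{\frac{\theta\delta}4,\frac1{2N\Lambda}\Big\}<\frac1{16}.
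\end{gather*}
In each Euclidean space below, fix a polyhedral norm $|\cdot|_P$ with
$\norm{\cdot}\le|\cdot|_P\le(1+\theta^2/12)\norm{\cdot}$. These norms are
$2$-Lipschitz.

The decision variable is $\bw=(\bx,\bu,z)$. Here $\bx\in\Rn^{q(T+1)D}$, the vector
$\bu$ has blocks $\bu_{ij}\in\Rn^D$ for $1\le i\le T$ and $1\le j\le N$, and
$z\in\Rn$. The vector $\bv_0$ is fixed and public. The hidden data are the
$K=T(N+1)$ unit vectors
\[
 \ba_{11},\dots,\ba_{1N},\bv_1,\ \dots,\ \ba_{T1},\dots,\ba_{TN},\bv_T
\]
in $\Rn^D$, which we also call $\bh_1,\dots,\bh_K$ in this order. The
\emph{coordinates} of $\bw$ along $\bv_i$ are the $q$ entries of $(\bV^\top\bx)_i$.
Its coordinate along $\ba_{ij}$ is $\ip{\ba_{ij}}{\bu_{ij}}$.

Define the tube, the decoys, and the total penalty by
\begin{align}
 U(\bx)&=\min_{\bp\in\cQ}\Big(\max\{\delta,|\bx-\bV\bp|_P\}
   +\theta\norm{\bp}_1\Big),\label{tube}\\
 M_{ij}(\bx,\bu)&=C_i(\bV^\top\bx)-j/N-\Lambda\ip{\ba_{ij}}{\bu_{ij}},\nonumber\\
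 \psi(\bx,\bu)&=\Gamma_0U(\bx)+\max\Big\{H(\bV^\top\bx),\,
   \max_{i,j}M_{ij}\Big\}.\label{psi}
\end{align}
The minimum in \eqref{tube} is attained, and $U$ is polyhedral and $2$-Lipschitz. The
instance is
\begin{align}
 f(\bw)&=f_0(\bx)+\Gamma z,\label{hardf}\\
 g(\bw)&=\max\Big\{\frac{2(\psi(\bx,\bu)-\Gamma z)}{\kappa\Gamma},\
   \frac{|\bw|_P-R_0}2\Big\},\label{hardg}
\end{align}
with $\cX=\{g\le0\}$. The objective does not involve the hidden vectors. Put
$\bx^1=\bV\bp^1$, $\bc=(\bx^1,\mathbf 0,R_0/4)$, and
$\bw^1=(\bx^1,\mathbf 0,3R_0^2/\Gamma)$. These points are public as well.

\begin{lemma}\label{lem:geometry}
The instance has the following properties.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item $g$ is polyhedral and $1$-Lipschitz, $g(\bc)\le-R_0/(4\kappa)$, and
$B(\bc,R_0/\kappa)\subseteq\cX\subseteq B(\mathbf 0,R_0)$.
\item If $\norm{\bw}>3R_0$, the second term in \eqref{hardg} is strictly larger than
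the first.
\item $\bw^1\in\cX$, $f(\bw^1)-\min_\cX f\le261R_0^2$, and
$\norm{\nabla f}\le2\Gamma$ on $B(\mathbf 0,R_0)$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
The function $\psi-\Gamma z$ has Lipschitz constant at most
$2\Gamma_0+R_0+\Lambda+\Gamma\le\kappa\Gamma/8$. So the first term in \eqref{hardg} is
$\frac14$-Lipschitz. Taking $\bp=\bp^1$ in \eqref{tube} and using \ref{L3} gives
$\psi(\bx^1,\mathbf 0)\le3R_0^2$. Hence $\psi-\Gamma z\le-\Gamma R_0/8$ at $\bc$, and
$\psi-\Gamma z\le0$ on $B(\bc,R_0/\kappa)$. This ball lies in $B(\mathbf 0,R_0/2)$,
where $|\bw|_P\le R_0$. The second term of $g(\bc)$ is at most $1-R_0/4$. Part (a)
follows.

The first term in \eqref{hardg} is at most
$\norm{\bw-\bc}/4\le\norm{\bw}/4+R_0/8$. The second is at least
$(\norm{\bw}-R_0)/2$. This gives (b).

The bound on $\psi(\bx^1,\mathbf 0)$ shows that $\bw^1\in\cX$. On $\cX$ we have
$\Gamma z\ge\psi\ge H(\bV^\top\bx)\ge-2R_0^2$. On $B(\mathbf 0,R_0)$, \ref{L2} gives
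$|f_0-f_0(\mathbf 0)|\le128R_0^2$ and $\norm{\nabla f_0}\le256R_0$. This gives (c).
\end{IEEEproof}

In particular, the strong Slater condition of~\cite{source} holds with constant
$1/(8\kappa)$. We next show that the hidden vectors are exposed in order. Let $\cU_k$
be the open set of points whose coordinates along $\bh_k,\dots,\bh_K$ are all smaller
than $\omega$ in absolute value.

\begin{lemma}\label{lem:hide}
For $1\le k\le K$, there is a convex function $g^{(k)}$, determined by
$\bh_1,\dots,\bh_k$, that agrees with $g$ on $\cU_k$. Moreover, if $\bw\in\cU_K$, the
minimum in \eqref{tube} is attained at a point with $\bp_T=\mathbf 0$.
\end{lemma}
\begin{IEEEproof}
Let $\bw\in\cU_k$, and let $i$ be the stage of $\bh_k$, so that $\bh_k$ is $\bv_i$ or
some $\ba_{ij}$. In either case the coordinates along $\bv_i,\dots,\bv_T$ are smaller
than $\omega$ in absolute value.

\emph{The tube.} Given $\bp\in\cQ$, obtain $\bp^\circ\in\cQ$ by setting
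$\bp_i,\dots,\bp_T$ to zero, and let $\be=\bx-\bV\bp^\circ$. We claim that $\bp^\circ$
costs no more than $\bp$ in \eqref{tube}. This is clear if $|\be|_P\le\delta$.

Otherwise $\norm{\be}\ge\delta/2$. A subgradient $\bb$ of $|\cdot|_P$ at $\be$
satisfies $\norm{\bb}\le1+\theta^2/12$ and $\ip{\bb}{\be}\ge\norm{\be}$. Consequently
\[
 \big\lVert\bb-\be/\norm{\be}\big\rVert^2\le(1+\theta^2/12)^2-1\le\theta^2/4 .
\]
In stages $i,\dots,T$, the entries of $\bV^\top\be$ equal those of $\bV^\top\bx$. The
corresponding entries of $\bV^\top\bb$ are therefore at most
$2\omega/\delta+\theta/2\le\theta$. As $\bp-\bp^\circ$ is nonnegative and supported on
these stages,
\[
 |\bx-\bV\bp|_P\ge|\be|_P-\theta\norm{\bp-\bp^\circ}_1 .
\]
This proves the claim. Thus $U(\bx)$ equals the minimum restricted to
$\bp_i=\dots=\bp_T=\mathbf 0$, which involves only $\bv_0,\dots,\bv_{i-1}$. The case
$k=K$ gives the last statement of the lemma.

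\emph{The maximum in \eqref{psi}.} We evaluate $H_l$ and $C_l$ at $\bV^\top\bx$. For
$l>i$, the inequality $\Lambda\omega\le1/(2N)$ and \ref{L4} give $H_l\le H_i$ and
$M_{lj}\le C_l\le H_i$ for all $j$. All terms of stages after $i$ can thus be dropped.
If $\bh_k=\bv_i$, the remaining terms involve only $\bh_1,\dots,\bh_k$, by \ref{L3}.

If $\bh_k=\ba_{ij}$, then for $j'>j$,
\[
 M_{ij'}\le C_i-\frac{j+1/2}{N}\le M_{ij},
 \qquad\text{and}\qquad C_i-2\le M_{ij}.
\]
By \ref{L4}, $H_i\le\max\{H_{i-1},M_{ij}\}$. So $H_i$ and all $M_{ij'}$ with $j'>j$
can be dropped as well. Again the remaining terms involve only $\bh_1,\dots,\bh_k$.

Define $g^{(k)}$ by \eqref{hardg}, using the restricted tube and the remaining terms.
\end{IEEEproof}

The next lemma shows that the tube and the decoys preserve the gain of the ladder. It
holds for every choice of the hidden vectors.

\begin{lemma}\label{lem:gap}
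Let $\bw\in\cU_K$, and let $\hat\bw\in\cX$ satisfy $\norm{\hat\bw-\bw}\le\delta$. Then
$\ip{\nabla f(\hat\bw)}{\hat\bw-\bw'}\ge\gamma/2$ for some $\bw'\in\cX$.
\end{lemma}
\begin{IEEEproof}
Write $\hat\bw=(\xh,\hat\bu,\hat z)$. By Lemma~\ref{lem:hide}, there is a minimizer
$\bp\in\cQ$ for $U(\bx)$ with $\bp_T=\mathbf 0$. Let $\be=\xh-\bV\bp$. Since $U$ is
$2$-Lipschitz,
\begin{equation}\label{ebound}
 \norm{\be}\le U(\bx)+\delta\le U(\xh)+3\delta .
\end{equation}
Taking $\bp^1$ in \eqref{tube} gives $U(\xh)\le3R_0$. Hence $\norm{\be}\le4R_0$ and
$\norm{\bV\bp}\le5R_0$.

Take $\bp'$ from \ref{L5}, and define $\bw'$ by
\begin{gather*}
 \bx'=\bV\bp',\qquad z'=\frac{H(\bp')+2\Gamma_0\delta}{\Gamma},\\
 \bu'_{ij}=\frac{[C_i(\bp')-H(\bp')]_+}{\Lambda}\,\ba_{ij}.
\end{gather*}
This choice makes every decoy satisfy $M_{ij}(\bx',\bu')\le H(\bp')$. Also
$\norm{\bp'}_1\le R_0^2$, so $U(\bx')\le2\delta$. Thus $\psi(\bx',\bu')\le\Gamma z'$.

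By \eqref{lift} and the definition of $N$, we have
$\norm{\bu'}\le200\gamma\sqrt N/\Lambda\le R_0/4$. Moreover, $\norm{\bx'}\le R_0/4$
and $|z'|\le2R_0^2/\Gamma\le R_0/4$. So $\norm{\bw'}\le R_0/2$, and $\bw'\in\cX$.

To estimate the gap, use \ref{L2} to write
\begin{align*}
 &\ip{\nabla f_0(\xh)}{\xh-\bx'}-\ip{\nabla F(\bp)}{\bp-\bp'}\\
 &\quad=\ip{\nabla f_0(\xh)-\nabla f_0(\bV\bp)}{\xh-\bx'}
   +\ip{\nabla f_0(\bV\bp)}{\be}\\
 &\quad\ge-256\,(2R_0+5R_0)\norm{\be}=-1792R_0\norm{\be}.
\end{align*}
Feasibility of $\hat\bw$, \ref{L3}, and \eqref{ebound} give
\begin{align*}
 \Gamma\hat z&\ge\Gamma_0U(\xh)+H(\bV^\top\xh)\\
 &\ge(\Gamma_0-R_0)\norm{\be}-3\Gamma_0\delta+H(\bp).
\end{align*}
Add these two estimates and subtract $\Gamma z'$. The total coefficient of
$\norm{\be}$ is positive, so \eqref{gain} yields
\[
 \ip{\nabla f(\hat\bw)}{\hat\bw-\bw'}\ge\gamma-5\Gamma_0\delta=\gamma/2 .
\]
\end{IEEEproof}

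\subsection{The Lower Bound}
\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let
$\nu\in\{0,1,2\}$, $n\ge1$, $\kappa\ge32$, $LR\le G$, and $0<\epsilon\le cLR$. There
exist
\begin{itemize}[leftmargin=*]
\item a dimension $d$, bounded by a polynomial in $\kappa G/\epsilon$ and $\log(2n)$;
\item an explicit real-analytic function $f$ on $\Rn^d$, which is linear if $\nu=0$
and a concave quadratic if $\nu=1$; and
\item a distribution on $1$-Lipschitz polyhedral functions $g$,
\end{itemize}
such that Assumptions~\ref{a:set}--\ref{a:init} hold with $f_i=f$, $\bar\sigma=0$,
$\Delta=LR^2$, and a fixed center and initial point. For every randomized algorithm
that knows $f$ and makes $n$ queries to $(g,\partial g)$ in each of at most
\[
 c\,\Big(\frac{\kappa G}{\epsilon}\Big)^2\Big(\frac{LR}{\epsilon}\Big)^{\nu}
\]
rounds, the probability that any of its $n$ outputs is weakly $\epsilon$-KKT is at
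most $1/100$.
\end{theorem}
\begin{IEEEproof}
\emph{Choice of the ladder.} Let $c_1=10^{-7}$. We require
\begin{equation}\label{Tchoice}
 R_0^2/\gamma\le c_1LR/\epsilon .
\end{equation}
For $\nu=2$ use Lemma~\ref{lem:general}, where $R_0^2/\gamma=2\cdot10^5\sqrt T$. For
$\nu=1$ use Lemma~\ref{lem:concave}, where $R_0^2/\gamma=2\cdot10^4\,T$. In both
cases, take the largest $T$ that satisfies \eqref{Tchoice}. For $\nu=0$ take $T=1$ and
$f_0=0$. If $c$ is small enough, these choices are possible and
$T=\Theta((LR/\epsilon)^\nu)$.

\emph{Scaling.} Set
\[
 \ell=\frac R{R_0},\qquad E=\frac{8R\epsilon}{\gamma},\qquad
 \Gamma=\frac{G\ell}{2E}=\frac{G\gamma}{16\epsilon R_0}.
\]
By \eqref{Tchoice} and $G\ge LR$, we have $\Gamma\ge R_0/(16c_1)\ge10^5R_0$. Also
\[
 N=\Big\lfloor\Big(\frac{\kappa G}{204800\,\epsilon}\Big)^2\Big\rfloor ,
\]
so $K=T(N+1)$ has the order \eqref{rate}.

The final instance consists of $Ef(\cdot/\ell)$ and $\ell g(\cdot/\ell)$, with $f$ and
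$g$ from \eqref{hardf}--\eqref{hardg}. By Lemma~\ref{lem:geometry} and
\eqref{Tchoice}, its radii are $R$ and $R/\kappa$, and its gradient bound, smoothness
constant, and initial gap are at most
\begin{gather*}
 2\Gamma E/\ell=G,\qquad 256E/\ell^2\le2048c_1L\le L,\\
 261R_0^2E\le2088c_1LR^2\le LR^2,
\end{gather*}
respectively. A distance of $\epsilon/L$ corresponds, before scaling, to
$\epsilon R_0/(LR)\le c_1\gamma/R_0\le\delta$. A gap of $\gamma/2$ becomes
$4R\epsilon$ after scaling, which means $\chi_{2R}\ge2\epsilon$.

By Lemma~\ref{lem:gap}, no point of $\cU_K$ is therefore weakly $\epsilon$-KKT after
scaling. Neither is a point of norm above $3R_0$, since no feasible point is within
$\delta$ of it. We return to unscaled coordinates and show that, after $K-1$ rounds,
all outputs are of these two kinds with high probability.

\emph{Simulation.} Draw $\bh_1,\dots,\bh_K$ independently and uniformly from the unit
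sphere of $\Rn^D$. Condition on the randomness of the algorithm, and pad its run to
exactly $K-1$ rounds. Consider a simulated run with the following answers. In round
$k$, a query of norm at most $3R_0$ is answered from $g^{(k)}$. Any other query is
answered from $(|\bw|_P-R_0)/2$. Regard the outputs as the queries of round $K$.

By induction, the simulated queries of round $k$ depend only on
$\bh_1,\dots,\bh_{k-1}$. They are thus independent of $\bh_k,\dots,\bh_K$. For a
uniform unit vector $\bh$ and a fixed $\bb\in\Rn^D$ with $\norm{\bb}\le3R_0$,
concentration on the sphere gives
\[
 \Pr\big(|\ip{\bh}{\bb}|\ge\omega\big)\le2\exp\big(-D\omega^2/(18R_0^2)\big).
\]
There are at most $2nK^2$ coordinates to consider. Choose
\[
 D=\big\lceil18(R_0/\omega)^2\log(400nK^2)\big\rceil .
\]
Then, with probability at least $99/100$, for every $k\le K$ all simulated queries of
round $k$ that have norm at most $3R_0$ lie in $\cU_k$.

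On this event, Lemmas~\ref{lem:hide} and~\ref{lem:geometry}(b) show that the function
used for each simulated answer agrees with $g$ in a neighborhood of the query. By
induction on the round, the real run coincides with the simulated one. Every output
then lies in $\cU_K$ or has norm above $3R_0$, as required.

Finally, $d=(q(T+1)+TN)D+1$. The quantities $T$, $N$, and $1/\omega$ are bounded by
polynomials in $\kappa G/\epsilon$, which gives the bound on $d$.
\end{IEEEproof}

Together with Theorem~\ref{thm:upper}, Proposition~\ref{prop:convex}, and Markov's
inequality, this shows that \eqref{rate} is the dimension-free complexity, up to
absolute constants, of reaching $\chi_{2R}\le\epsilon$ with probability $1/2$. We note
several consequences.
\begin{itemize}[leftmargin=*]
\item \textbf{One cut per iteration:} a method in which each agent makes a bounded
number of cut queries per iteration needs $\Omega(\epsilon^{-4})$ iterations. In the
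normalization of~\cite{source} this is $\epsilon^{-2}$, against $\epsilon^{-3/2}$
there. The hard constraints are affine and satisfy the strong Slater condition, so
neither property helps. Variance reduction does not help either, as the objective is
noiseless.
\item \textbf{Large networks:} the leading sample term in Theorem~\ref{thm:upper}
decreases as $1/n$. The number of rounds of constraint queries does not decrease with
$n$, provided that the dimension may grow with $\log n$.
\item \textbf{Choice of criterion:} for general objectives, the complexity is the same
for every $\chi_\rho$ with $\epsilon/L\le\rho\le2R$, and for both KKT conditions of
Sec.~\ref{sec:opt} with the other parameters fixed. For the upper bound on the
ordinary conditions, apply \eqref{near} and use exact multipliers at $\xh$. Relaxing
the criterion from \eqref{near} to the Frank--Wolfe gap saves no cuts.
\item \textbf{Structured objectives:} the function \eqref{f0} is an explicit sum of a
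convex and a concave part. Surrogates that exploit such a splitting, as D-SCAMPL
does~\cite{source}, cannot improve the exponent when constraints are revealed by cuts.
If the convex part is absent, the exponent drops to exactly three.
\end{itemize}

\section{Conclusion}\label{sec:conclusion}
We have determined the dimension-free separation complexity of smooth constrained
optimization. Its exponent is two for convex objectives, three for concave ones, and
four in general. For non-convex objectives, the worst-case number of cuts is the
product of the number of Frank--Wolfe steps and the cost of one linear minimization.
The faster rates of prox-linear methods therefore depend on information beyond a
single cut, and in this model the constraint queries outnumber the samples.

The results are worst-case statements, and we report no experiments. The hard
instances have dimension polynomial in $1/\epsilon$ and a very large number of facets.
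We leave open the sharp dependence on the dimension and on $m$, as well as the
complexity for indefinite quadratic objectives.

\appendices
\section{Proof of Proposition~\ref{prop:convex}}
\begin{IEEEproof}
We use a regularized form of Kelley's method~\cite{kelley}. Let $\mu=\epsilon/(2R)$,
$r=R/\kappa$, and $f_\mu=f+\frac\mu2\norm{\cdot}^2$. The function $f_\mu$ is
$2G$-Lipschitz on $B(\mathbf 0,R)$. Maintain a set $\cY\supseteq\cX$, initially
$B(\mathbf 0,R)$, and a number $t$, initially $1$. At each step, let $\bx$ minimize
$f_\mu$ on $\cY$, and query $\bq=(1-t)\bx+t\bc$.

If $\bq\notin\cX$, then $t<1$. Let $\ba$ be the returned normal, scaled to unit
length, and intersect $\cY$ with $\{\bx':\ip{\ba}{\bx'-\bq}\le0\}$. The inner ball
gives $\ip{\ba}{\bq-\bc}\ge r$. Since $\bx-\bq=\frac t{1-t}(\bq-\bc)$, we get
$\ip{\ba}{\bx-\bq}\ge tr$. By strong convexity, $\min_\cY f_\mu$ increases by at least
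$\mu t^2r^2/2$.

If $\bq\in\cX$, then
\[
 \min_\cX f_\mu-\min_\cY f_\mu\le f_\mu(\bq)-f_\mu(\bx)\le4GRt .
\]
In this case, output $\bq$ if $t\le\epsilon/(8G)$, and halve $t$ otherwise.

A phase with parameter $t<1$ thus begins with a difference of at most $8GRt$. It adds
at most
\[
 \frac{16GR}{\mu tr^2}=\frac{32\kappa^2G}{\epsilon t}
\]
cuts. All phases have $t>\epsilon/(16G)$, so the geometric sum over the phases is
$\cO(\kappa^2G^2/\epsilon^2)$.

At termination, optimality of $\bx$ on $\cY\supseteq\cX$ gives
$\ip{\nabla f(\bx)}{\bx-\bx'}\le2\mu R^2=R\epsilon$ for all $\bx'\in\cX$. Replacing
$\bx$ by $\bq$ adds at most $(G+2LR)\,2Rt\le R\epsilon$. Hence
$\chi_{2R}(\bq)\le\epsilon$.
\end{IEEEproof}

\end{document}
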